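\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cl}{\mathrm{cal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bootstrap Calibration Aggregates Singular Models\\ at the Centralized Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one-shot distributed learning, $d$ machines each fit a model by maximum likelihood, and a fusion center must combine the fits without seeing the $N$ observations. KL-averaging is recommended when parameters are not identifiable, but its theory requires a nonsingular Fisher information. We show that for overfitted Gaussian mixtures its squared Hellinger risk is at least of order $d/N$, the risk of a single machine. We then prove that the local fits nevertheless contain enough information to reach the centralized rate. A bootstrap calibration of KL-averaging has risk $O(1/N)$ at every distribution in every compact analytic model satisfying a tail condition. This requires no identifiability, no Fisher information bound and no restriction on $d$, only a local sample size above a constant. We also derive the limit law, which agrees with that of the global MLE at regular points. For Gaussian location mixtures, fitting one spare component makes the rate uniform, whereas consistent local selection of the order rules out a uniform rate for every aggregation method.
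\end{abstract}

\section{Introduction}

When data cannot be moved, what a repository releases is often just a fitted model. The task is then to combine several such fits into a model as accurate as one trained on all the data. For regular parametric families, averaging the parameters achieves this if the machines are not too numerous \citep{zdw,rosenblatt}. For mixtures, factor models and neural networks, many parameter values describe the same distribution, and their average has no meaning.

\emph{KL-averaging} \citep{merugu,liuihler} avoids this difficulty by averaging the distributions. \citet{hanliu} developed accurate bootstrap approximations to it, with latent variable models and mixtures of unknown order as the motivating cases. Their theorems, however, assume a nonsingular Hessian. Later guarantees for aggregating mixture fits assume that the order is known, and reach the centralized rate when there are no more machines than observations per machine \citep{zhangchen,zhangtan,zhang26}. These results leave out \emph{singular} points, such as a mixture fitted with too many components. There the MLE is not asymptotically normal and need not be asymptotically sufficient, so it is unclear whether any function of the local fits can match the global MLE.

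We answer this question. Let $m=N/d$ be the local sample size, and measure error by squared Hellinger distance.
\begin{itemize}
\item KL-averaging fails. For overfitted Gaussian location mixtures its risk is at least $c/m$, however many machines there are (Theorem~\ref{thm:fail}).
\item The local MLEs suffice. A \emph{KL-calibrated} estimator, which has no tuning parameter and uses only the local fits, has risk at most $C/N$ at every point of an analytic model, for all $m\ge m_0$ and all $d\ge1$ (Theorem~\ref{thm:analytic}). We find its limit law when $m$ and $d$ grow at arbitrary relative speeds (Theorem~\ref{thm:limit}).
\item The bound is uniform under a geometric condition, which one spare mixture component guarantees (Theorem~\ref{thm:spare}). Without such a condition, every aggregator can fail to be uniform (Theorem~\ref{thm:lower}).
\end{itemize}
The main step is a property of maximum likelihood itself: the \emph{expected} fitted density determines the true density, with a Lipschitz constant that does not depend on the sample size. Theorem~\ref{thm:inverse} gives a necessary and sufficient condition for this property.

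Section~\ref{sec:bg} fixes the setting and reviews earlier methods. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} applies them to standard models, and Section~\ref{sec:con} discusses their limits. All proofs are in the appendices.

\section{Background and Problem Setting}\label{sec:bg}

Let $\mathcal P=\{p_\theta:\theta\in\Theta\}$ be densities with respect to a $\sigma$-finite measure $\mu$ on a standard Borel space. Throughout, $\Theta\subset\mathbb R^p$ is compact, and $p_\theta(x)$ is positive and continuous in $\theta$. We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and inner product of $L^2(\mu)$, $\|\cdot\|_1$ for the norm of $L^1(\mu)$, and
\[
H(\theta,\theta')=\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|
\]
for the Hellinger distance. Machine $k\in[d]$ holds $x_1^k,\dots,x_m^k$, and all $N=md$ observations are i.i.d.\ from $p_*=p_{\theta^*}$. The center receives only
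\[
\text{Local MLE:}\qquad \hat\theta_k\in\argmax_{\theta\in\Theta}\sum_{j=1}^m\log p_\theta(x_j^k),\qquad k\in[d].
\]
Ties are broken by a common measurable rule known to the center. An \emph{aggregator} is any possibly randomized function of the transmitted fits. The benchmark is the global MLE, computed from all $N$ observations.

Let $\bar p=d^{-1}\sum_kp_{\hat\theta_k}$. KL-averaging projects this mixture onto the model:
\begin{equation}\label{eq:kl}
\text{Exact KL Estimator:}\qquad \hat\theta_{\KL}\in\argmin_{\theta\in\Theta}\KL(\bar p\,\|\,p_\theta).
\end{equation}
\citet{liuihler} proved that \eqref{eq:kl} reproduces the global MLE in full exponential families and is second-order optimal in curved ones. The three estimators analyzed by \citet{hanliu} are Monte Carlo approximations to \eqref{eq:kl}. If machines can be asked for other statistics, such as empirical moments \citep{wuyang}, further methods become available. We keep the local procedure fixed.

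The centralized theory of singular models is well developed. It approximates the model by a tangent cone and the likelihood by a Gaussian process on that cone \citep{chernoff,liushao,drton,le26}. The required entropy control comes from the local geometry of mixtures \citep{gvh} or from resolution of singularities \citep{watanabe}, and we use these ideas. Applied to one machine, that theory describes the fit up to an error $o(m^{-1/2})$. Aggregation must resolve distances of order $(md)^{-1/2}$, which can be arbitrarily smaller.

\section{Main Results}\label{sec:main}

We first show that a better approximation of \eqref{eq:kl} cannot solve the problem. Let $\mathcal G_K$ be the family of mixtures of at most $K$ Gaussians with identity covariance and means in a fixed closed ball of $\mathbb R^D$.

\begin{thm}\label{thm:fail}
Let $\mathcal P=\mathcal G_K$ and $p_*\in\mathcal G_{K-1}$. There are $c>0$ and $m_0$ such that
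\[
\E H^2(\hat\theta_{\KL},\theta^*)\ge \frac cm=\frac{cd}N\qquad\text{for all }m\ge m_0,\ d\ge1.
\]
\end{thm}
The proof is in Appendix E. A surplus component can only receive nonnegative weight, so the local fits share a bias as large as their standard deviation. The effect already appears for $\mathcal N(\theta,1)$ with $\theta\ge0$, where the MLE $\max(\bar x,0)$ has bias $(2\pi m)^{-1/2}$ at zero. In that example the mean of the MLE, as a function of $\theta$, has slope at least $1/2$, so it can be inverted stably. We show that this remains true at general singularities.

\subsection{KL-Calibrated Estimator}

Let $\hat\theta$ denote the MLE from a sample of size $m$, and define the density
\[
b_\theta(x)=\E_\theta\,p_{\hat\theta}(x).
\]
This is the bootstrap predictive density of \citet{harris}: simulate $m$ points from $p_\theta$, refit, and average. It depends on $m$ but not on the data. Since $\E\bar p=b_{\theta^*}$ exactly, we replace $p_\theta$ in \eqref{eq:kl} by $b_\theta$:
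\begin{equation}\label{eq:cal}
\text{KL-Calibrated Estimator:}\qquad \hat\theta_{\cl}\in\argmin_{\theta\in\Theta}\KL(\bar p\,\|\,b_\theta).
\end{equation}
The output is $p_{\hat\theta_{\cl}}$, a member of $\mathcal P$. No matching of labels or parameters is involved.

Matching an estimator to its simulated mean is the principle of indirect inference and iterative bias correction \citep{gmr,kuk}. That theory assumes a smooth, invertible mean map. For constrained auxiliary estimators, \citet{cfs} and \citet{frazier} use additional information from the multipliers or the score, which our center does not have. We must prove invertibility for the MLE alone.

Fix a compact set $\Theta_0\subset\Theta$ of possible true values. The estimator does not use $\Theta_0$, and the choice $\Theta_0=\{\theta^*\}$ gives pointwise statements. Constants $c,C,m_0$ depend only on the model and $\Theta_0$. Define the unit directions
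\[
u_{\theta,\theta^*}=\frac{\sqrt{p_\theta}-\sqrt{p_{\theta^*}}}{H(\theta,\theta^*)},\qquad
\mathcal U=\{u_{\theta,\theta^*}:\theta\in\Theta,\ \theta^*\in\Theta_0,\ H(\theta,\theta^*)>0\},
\]
and the functions
\[
p_+=\sup_{\theta\in\Theta}p_\theta,\qquad p_-=\inf_{\theta\in\Theta_0}p_\theta,\qquad L=1+\log\frac{p_+}{\inf_{\theta\in\Theta}p_\theta}.
\]

\begin{ass}[Entropy]\label{a:ent}
For some $q$ and all $\epsilon\le1$, the class $\mathcal U$ is covered by $(C/\epsilon)^q$ brackets of $L^2(\mu)$-size $\epsilon$. In particular it has an envelope $F\in L^2(\mu)$.
\end{ass}

\begin{ass}[Thickness]\label{a:thick}
There are $c_0,r_0>0$ with the following property. Whenever $\theta^*\in\Theta_0$ and $0<H(\theta,\theta^*)\le r\le r_0$, some $\theta'\in\Theta$ satisfies
\[
H(\theta',\theta^*)\le r\qquad\text{and}\qquad |\ip{\sqrt{p_{\theta'}}-\sqrt{p_{\theta^*}}}{u_{\theta,\theta^*}}|\ge c_0r .
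\]
\end{ass}

\begin{ass}[Tails]\label{a:tail}
For some $r_1>0$, the directions with $H(\theta,\theta^*)\le r_1$ have an envelope $F_0$ such that $\int L\Gamma\,d\mu<\infty$, where $\Gamma=p_+(F_0^2/p_-+L)$.
\end{ass}

Assumption~\ref{a:ent} is the condition studied by \citet{gvh}. It gives the global MLE risk $O(1/N)$; see Lemma~\ref{lem:conc}. Assumption~\ref{a:thick} says that a direction present in the model at a small scale is still visible at larger scales.

\begin{thm}\label{thm:inverse}
Under Assumption~\ref{a:ent}, Assumption~\ref{a:thick} holds if and only if there are $c>0$ and $m_0$ such that
\begin{equation}\label{eq:inv}
\|b_\theta-b_{\theta^*}\|_1\ge c\,H(\theta,\theta^*)\qquad\text{for all }m\ge m_0,\ \theta\in\Theta,\ \theta^*\in\Theta_0 .
\end{equation}
\end{thm}
The proof is in Appendix B. In the Gaussian limit, the maximized log-likelihood is a convex function of the data even when the model is not convex, and the MLE is its gradient. The mean of the MLE is therefore strictly monotone in every direction not orthogonal to the rescaled model. Inequality \eqref{eq:inv} has no additive remainder, and this is what removes the restriction on $d$.

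\begin{thm}\label{thm:rate}
Under Assumptions~\ref{a:ent}--\ref{a:tail},
\begin{equation}\label{eq:rate}
\sup_{\theta^*\in\Theta_0}\E_{\theta^*}H^2(\hat\theta_{\cl},\theta^*)\le\frac CN\qquad\text{for all }m\ge m_0,\ d\ge1 .
\end{equation}
\end{thm}

The expectation defining $b_\theta$ can be replaced by a finite bootstrap, as in Algorithm~\ref{alg}.

\begin{prop}\label{prop:mc}
Under Assumptions~\ref{a:ent} and~\ref{a:thick}, Algorithm~\ref{alg} satisfies the bound \eqref{eq:rate}. For a fixed model, it calls the local fitting routine a number of times polynomial in $N$.
\end{prop}
Both results are proved in Appendix B.

\begin{algorithm}[tb]
\caption{Bootstrap Calibration of Local Models}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} the local fits $\hat\theta_1,\dots,\hat\theta_d$ and the local sample size $m$.
\STATE Take a smallest $N^{-1/2}$-net $\Theta_N$ of $(\Theta,H)$, and set $n=\lceil N\log(2|\Theta_N|)\rceil$.
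\STATE For each $\theta\in\Theta_N$, simulate $n$ samples of size $m$ from $p_\theta$. Let $\tilde b_\theta$ be the average of the $n$ fitted densities.
\STATE {\bfseries Output:} a minimizer $\tilde\theta$ of $\|\bar p-\tilde b_\theta\|_1$ over $\Theta_N$.
\end{algorithmic}
\end{algorithm}

\subsection{Analytic Models}

The next definition involves only smoothness and integrability. It places no condition on the rank of any derivative.

\begin{defn}\label{def:an}
The model is \emph{analytic over $\Theta_0$} if $\Theta$ and $\Theta_0$ are compact subanalytic sets (for example, compact semialgebraic sets) and the following hold.
\begin{enumerate}
\item[(i)] $|\sqrt{p_\theta(x)}-\sqrt{p_{\theta'}(x)}|\le B(x)|\theta-\theta'|^\beta$ on $\Theta$, for some $\beta>0$ and $B\in L^2(\mu)$.
\item[(ii)] Some open set $\mathcal O\subset\mathbb C^p$ contains every $\theta\in\Theta$ at Hellinger distance zero from $\Theta_0$, and $p_\theta(x)$ has an extension from $\Theta\cap\mathcal O$ to $\mathcal O$ that is holomorphic in $\theta$, measurable in $x$, and bounded in modulus by $g(x)$.
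\item[(iii)] $\int(g+p_+)\,L\,(g^2/p_-^2+L)\,d\mu<\infty$.
\end{enumerate}
\end{defn}

\begin{thm}[Main theorem]\label{thm:analytic}
A model that is analytic over $\Theta_0$ satisfies Assumptions~\ref{a:ent} and~\ref{a:tail}. When $\Theta_0=\{\theta^*\}$, it also satisfies Assumption~\ref{a:thick}. Hence, whatever the singularity at $\theta^*$, there are $C$ and $m_0$ such that
\[
\E_{\theta^*}H^2(\hat\theta_{\cl},\theta^*)\le C/N\qquad\text{for all }m\ge m_0,\ d\ge1 .
\]
\end{thm}
The proof is in Appendix C. In particular, $m$ may stay fixed while the number of machines grows in proportion to $N$.

We can also identify the limit. Let $T$ be the tangent cone at $\theta^*$: it consists of $0$ and the positive multiples of limits of $u_{\theta,\theta^*}$ as $H(\theta,\theta^*)\to0$. Let $W$ be an isonormal process, that is, a centered Gaussian process with covariance $\ip\cdot\cdot$, taken with continuous paths on $T$. Set
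\[
V=\argmax_{v\in T}\{W(v)-\tfrac12\|v\|^2\},\qquad Av=\E[V\,W(v)],
\]
and let $\zeta$ be a centered Gaussian element of $L^2(\mu)$ with the covariance of $V$.

\begin{thm}\label{thm:limit}
Let the model be analytic over $\{\theta^*\}$, and let $m,d\to\infty$ in any manner. Then
\[
2\sqrt N\big(\sqrt{p_{\hat\theta_{\cl}}}-\sqrt{p_*}\big)\ \Rightarrow\ \argmin_{v\in T}\|\zeta-Av\|\qquad\text{in }L^2(\mu),
\]
and the minimizer is almost surely unique. The corresponding limit for the global MLE is $V$. If $T$ is a linear space, both limits are standard normal on $T$.
\end{thm}
The proof is in Appendix D. Thus calibration is first-order efficient at regular points, with no condition such as $d=o(m)$.

\subsection{Uniform Rates and Spare Components}

The constants in Theorem~\ref{thm:analytic} depend on $\theta^*$. They become uniform when the local model has room for one more component.

\begin{thm}\label{thm:spare}
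Let the model be analytic over $\Theta_0$, with $\int p_+^2/p_-\,d\mu<\infty$. Suppose $\mathcal P$ lies in the convex hull of a subfamily $\mathcal P_1$, and
\[
(1-w)p_{\theta^*}+wf\in\mathcal P\qquad\text{for all }\theta^*\in\Theta_0,\ f\in\mathcal P_1,\ w\in[0,1].
\]
Then \eqref{eq:rate} holds. In particular, local fits in $\mathcal G_K$ give risk at most $C/N$ uniformly over $\mathcal G_{K-1}$, with no lower bound on the weights or on the separation of the means.
\end{thm}
The proof is in Appendix C. The next result shows that uniformity can fail for reasons that no aggregator can repair.

\begin{thm}\label{thm:lower}
\begin{enumerate}
\item[(a)] There is a polynomial model on eight points, analytic over all of $\Theta$, in which the global MLE has worst-case risk at most $C/N$, while every aggregator of the local MLEs has worst-case risk at least $cm^{-4}$ for all odd $m$ and all $d\le\frac18e^{\sqrt m/72}$.
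\item[(b)] Consider unit-variance Gaussian mixtures with means in $[-1,1]$. Suppose each machine selects an order from its own data and sends the MLE of that order. Suppose also that, under $\mathcal N(0,1)$, order one is selected with probability tending to one. Then there is a sequence $d_m\to\infty$ such that, for $d\le d_m$, every aggregator has worst-case risk at least $c/m$ over $\mathcal G_2$.
\end{enumerate}
\end{thm}
The proof is in Appendix E. Part (b) concerns rules such as BIC, which \citet{hanliu} apply locally in their experiments. The conflict between consistent selection and minimax risk is known for a single sample \citep{yang}. Here the discarded information cannot be recovered from the other machines. For worst-case accuracy, it is better to overfit locally and calibrate at the center.

\section{Examples}\label{sec:ex}

We check Definition~\ref{def:an} for standard models with compact semialgebraic parameter sets. Covariance matrices are assumed uniformly positive definite. In each case (i) holds with $\beta=1/2$, and $L$ grows at most quadratically.

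\paragraph{Gaussian location mixtures.} Let $\varphi$ be the standard normal density. On a bounded complex neighborhood of $\Theta$, we have $g\le Ce^{C|x|}\varphi$ and $p_-\ge ce^{-C|x|}\varphi$. So $\mathcal G_K$ is analytic over every compact semialgebraic $\Theta_0$, and $\int p_+^2/p_-<\infty$.

\paragraph{PPCA, factor analysis, and mixtures with a common unknown covariance.} Take $\Theta_0=\{\theta^*\}$. All parameters that represent $p_*$ share one covariance matrix. For any $\eta>0$, a small enough $\mathcal O$ therefore gives $g\le Ce^{\eta|x|^2}p_*$. Since $p_+\le Ce^{-c|x|^2}$, condition (iii) holds. The fitted rank or order may exceed the true one.

\paragraph{Mixtures with unequal covariances, and mixtures of PPCA.} Suppose all component covariances have eigenvalues in $[\lambda_1,\lambda_2]$, where $\lambda_2<3\lambda_1/2$. For any $\lambda_1'<\lambda_1$ and $\lambda_2'>\lambda_2$, we can arrange $g+p_+\le Ce^{-|x|^2/(2\lambda_2')}$ and $p_-\ge ce^{-|x|^2/(2\lambda_1')}$. Choosing $3/\lambda_2'>2/\lambda_1'$ gives (iii).

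\paragraph{Neural networks and discrete models.} Consider regression with unit Gaussian noise, bounded inputs of known law, and a network with an analytic activation such as $\tanh$. The bounds for location mixtures hold in the response variable, for any fixed architecture. On a finite sample space, every polynomial model with positive probabilities qualifies, including latent class models.

\section{Conclusion and Discussion}\label{sec:con}

Ordinary local MLEs support estimation at the centralized rate in singular analytic models, for any number of machines. KL-averaging can lose the whole benefit of the additional machines, and calibration against the bootstrap predictive density recovers it.

The results assume a correctly specified model, identically distributed repositories and exact local maximizers. The constants come from compactness and are not explicit in the dimension. At singular points we match the rate of the global MLE, but we do not claim its constant. Algorithm~\ref{alg} shows that a finite bootstrap suffices, but it is not designed for speed. Likelihood-ratio weights of the kind used by \citet{hanliu} might allow one set of simulations to serve many values of $\theta$.

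\section*{Appendix A}

This appendix studies a single local MLE under Assumption~\ref{a:ent}. We write $\hat p=p_{\hat\theta}$ and $b_*=b_{\theta^*}$. Expectation under $\theta^*$ is $\E_*$, and integrals are with respect to $\mu$. We often use $\|p_\theta-p_{\theta'}\|_1\le2H(\theta,\theta')$. We need two published results.

\emph{Likelihood ratio bound} \citep[Theorem 1]{ws}. There are universal constants $c,c'>0$ with the following property. Suppose the Hellinger bracketing numbers of a class $\mathcal F$ of densities satisfy $\int_0^{2r}\sqrt{\log N_{[\,]}(\epsilon,\mathcal F)}\,d\epsilon\le c\sqrt m\,r^2$. Given $m$ draws from $p_0$, the probability that some member of $\mathcal F$ at distance at least $r$ from $p_0$ has likelihood at least that of $p_0$ is at most $4e^{-c'mr^2}$.

\emph{Uniqueness of Gaussian maxima} \citep[Lemma 2.6]{kp}. A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer.

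\begin{lem}\label{lem:conc}
Let $\theta\in\Theta$, $\theta^*\in\Theta_0$, $\delta=H(\theta,\theta^*)$ and $\epsilon_m=m^{-1/2}+\delta^{1/2}m^{-1/4}$. Then
\[
P_\theta\{H(\hat\theta,\theta)\ge r\}\le Ce^{-cmr^2}\quad(r\ge C\epsilon_m),\qquad \E_\theta H^s(\hat\theta,\theta)\le C_s\epsilon_m^s\quad(s\ge1).
\]
\end{lem}
\begin{proof}
The ball of radius $2r$ about $\theta$ lies in the ball of radius $\rho=2r+\delta$ about $\theta^*$. Its root densities have the form $\sqrt{p_*}+tu$ with $t\in[0,\rho]$ and $u\in\mathcal U$. Discretizing $t$ and bracketing $u$ gives at most $(C\rho/\epsilon)^{q+1}$ brackets of size $\epsilon\le\rho$. The entropy integral is thus at most $C\rho$, which is at most $c\sqrt m\,r^2$ when $r\ge C\epsilon_m$. Apply the likelihood ratio bound at radii $r,2r,4r,\dots$ and sum. Integrating the tail gives the moments.
\end{proof}

The next lemma is the source of invertibility. The convex function in its proof is the one classically attached to a nearest-point map \citep{asplund}.

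\begin{lem}\label{lem:gauss}
Let $0\in M\subset L^2(\mu)$. Let $W$ be isonormal, with continuous paths on $M$ and $\sup_{v\in M\setminus\{0\}}|W(v)|/\|v\|<\infty$ almost surely. Let $V$ maximize $W(v)-\|v\|^2/2$ over $M$, with $\E\|V\|^2<\infty$. Let $u$ be a unit vector not orthogonal to $M$. If $\xi$ is strictly increasing and $\xi(W(u))$ is centered and square integrable, then
\[
\E[\ip uV\,\xi(W(u))]>0 .
\]
In particular, $\Var\ip uV>0$.
\end{lem}
\begin{proof}
Put $Z=W(u)$ and $W^\perp(v)=W(v)-Z\ip uv$. Then $Z$ is standard normal and independent of $W^\perp$. The function
\[
\Psi(z)=\sup_{v\in M}\{W^\perp(v)+z\ip uv-\tfrac12\|v\|^2\}
\]
is finite and convex, and it depends only on $W^\perp$. It is nonnegative because $0\in M$. It dominates a nonconstant affine function because $u\not\perp M$. No affine function has both properties, so the right derivative $\Psi'$ is nondecreasing and nonconstant.

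The number $\ip uV$ is a subgradient of $\Psi$ at $Z$. Since $\Psi$ is differentiable outside a countable set, $\ip uV=\Psi'(Z)$ almost surely. With $Z'$ an independent copy of $Z$,
\[
\E[\Psi'(Z)\xi(Z)\mid W^\perp]=\tfrac12\E\big[(\Psi'(Z)-\Psi'(Z'))(\xi(Z)-\xi(Z'))\mid W^\perp\big]>0 .\qedhere
\]
\end{proof}

For the rest of this appendix, let $m\to\infty$ along a sequence and allow the truth to vary, with $\theta^*=\theta_m^*\to\theta_\infty$ in $\Theta_0$. Put $p_\infty=p_{\theta_\infty}$. By Scheff\'e's lemma, $\sqrt{p_*}\to\sqrt{p_\infty}$ in $L^2(\mu)$. Define
\[
v_\theta=2\sqrt m(\sqrt{p_\theta}-\sqrt{p_*}),\qquad M_m=\{v_\theta:\theta\in\Theta\},\qquad V_m=v_{\hat\theta},
\]
\[
G_m(v)=\frac1{\sqrt m}\sum_{j=1}^m\Big\{\frac{v(x_j)}{\sqrt{p_*(x_j)}}-\ip v{\sqrt{p_*}}\Big\}.
\]
We write $M_m\to M$ if every point of $M$ is a limit of points of $M_m$ and every subsequential limit of such points lies in $M$. The following is a triangular-array form of the usual tangent cone limit.

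\begin{lem}\label{lem:lim}
For every $R$, uniformly over $\|v_\theta\|\le R$,
\begin{equation}\label{eq:lan}
\sum_{j=1}^m\log\frac{p_\theta(x_j)}{p_*(x_j)}=G_m(v_\theta)-\|v_\theta\|^2\{\tfrac12+o_P(1)\}.
\end{equation}
Along a subsequence, $M_m\to M$ and $(G_m,V_m)\Rightarrow(W,V)$ in $\ell^\infty(\mathcal U)\times L^2(\mu)$. Here $0\in M$, $M\perp\sqrt{p_\infty}$, and $W$ is isonormal on vectors orthogonal to $\sqrt{p_\infty}$. The triple $(M,W,V)$ satisfies the hypotheses of Lemma~\ref{lem:gauss}, and the maximizer $V$ is almost surely unique.
\end{lem}
\begin{proof}
The map $u\mapsto u/\sqrt{p_*}$ is an order-preserving isometry from $L^2(\mu)$ to $L^2(p_*\mu)$, so Assumption~\ref{a:ent} gives bracketing bounds uniform in $m$. The Lindeberg condition holds because
\[
\int F^2\,1\{F>\eta\sqrt{mp_-}\}\to0\qquad(\eta>0).
\]
The bracketing central limit theorem \citep[Theorem 2.11.9]{vw} now gives $G_m\Rightarrow W$. The limit is Gaussian, has bounded uniformly continuous paths on $\mathcal U$, and has covariance $\ip uv-\ip u{\sqrt{p_\infty}}\ip v{\sqrt{p_\infty}}$. Extend it by continuity and homogeneity to the closed cone $\mathcal C$ generated by $\mathcal U$. Bounded subsets of $\mathcal C$ are relatively compact. The restriction of $W$ to vectors orthogonal to $\sqrt{p_\infty}$ extends to an isonormal process, on a larger probability space if necessary.

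The same brackets and the Lindeberg condition give
\[
\sup_{u\in\mathcal U}\Big|\frac1m\sum_j\frac{u^2(x_j)}{p_*(x_j)}-1\Big|=o_P(1),\qquad \max_j\frac{F(x_j)}{\sqrt{mp_*(x_j)}}=o_P(1).
\]
The left side of \eqref{eq:lan} is $\sum_j2\log(1+e_j)$, where $e_j=v_\theta(x_j)/(2\sqrt{mp_*(x_j)})$. Now use $2\log(1+e)=2e-e^2(1+o(1))$ and the identity $\sqrt m\ip{v_\theta}{\sqrt{p_*}}=-\|v_\theta\|^2/4$. This proves \eqref{eq:lan}.

Every sequence of subsets of a separable metric space has a subsequence converging in the above sense to a closed set $M$. Here $0\in M$, and the last identity gives $M\perp\sqrt{p_\infty}$. By Lemma~\ref{lem:conc}, every moment of $\|V_m\|$ is bounded. Since $V_m\in\mathcal C$, the sequence $V_m$ is tight. Pass to a joint limit $(W,V)$; then $V\in M$.

For $v\in M$, choose points of $M_m$ converging to $v$ and compare their likelihoods with that of $\hat\theta$. By \eqref{eq:lan}, $W(V)-\|V\|^2/2\ge W(v)-\|v\|^2/2$ almost surely. Separability and continuity make this simultaneous in $v$. Uniqueness follows from the result of Kim and Pollard.
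\end{proof}

We next compute the response of $b_\theta$ to a perturbation of the truth. The case $t=0$ below covers perturbations arbitrarily smaller than $m^{-1/2}$. Put
\[
\xi_t(z)=\frac{e^{tz-t^2/2}-1}t\quad(t>0),\qquad \xi_0(z)=z .
\]

\begin{lem}\label{lem:der}
Along the subsequence of Lemma~\ref{lem:lim}, suppose that $\delta_m=H(\theta_m,\theta_m^*)>0$, that $t_m=2\sqrt m\,\delta_m\to t<\infty$, and that $u_{\theta_m,\theta^*_m}\to u$. Then $u\perp\sqrt{p_\infty}$ and
\[
\frac{b_{\theta_m}-b_*}{2\delta_m}\to\sqrt{p_\infty}\;\E[V\,\xi_t(W(u))]\qquad\text{in }L^1(\mu).
\]
Moreover, for every $m$ and $\theta^*\in\Theta_0$, we have $\|b_\theta-b_*\|_1\le CH(\theta,\theta^*)$ whenever $H(\theta,\theta^*)\le m^{-1/2}$.
\end{lem}
\begin{proof}
Orthogonality follows from $\ip{u_{\theta_m,\theta_m^*}}{\sqrt{p_*}}=-\delta_m/2$. Let $\Lambda_m$ be the likelihood ratio of $\theta_m$ to $\theta_m^*$, and put
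\[
S_m=\frac{\Lambda_m-1}{t_m},\qquad Y_m=\sqrt m(\hat p-p_*)=\sqrt{p_*}\,V_m+\frac{V_m^2}{4\sqrt m}.
\]
Since $\E_*\Lambda_m=1$, we have the exact identity
\[
(b_{\theta_m}-b_*)/(2\delta_m)=\E_*[Y_mS_m].
\]
The remainder in \eqref{eq:lan} is $o_P(t_m^2)$. Hence $S_m\Rightarrow\xi_t(W(u))$ jointly with $V_m$, including when $t=0$. It follows that $Y_mS_m\Rightarrow\sqrt{p_\infty}\,V\xi_t(W(u))$ in $L^1(\mu)$.

It remains to prove uniform integrability. We have $\|Y_m\|_1\le\|V_m\|$ and $\E_*(\sqrt{\Lambda_m}-1)^2\le m\delta_m^2=t_m^2/4$. Write $\Lambda_m-1=(\sqrt{\Lambda_m}-1)(\sqrt{\Lambda_m}+1)$ and apply Cauchy--Schwarz. For every event $E$,
\begin{equation}\label{eq:ui}
\E_*[\|Y_m\|_1|S_m|1_E]\le\big\{\E_*[\|V_m\|^21_E]+\E_{\theta_m}[\|V_m\|^21_E]\big\}^{1/2}.
\end{equation}
By Lemma~\ref{lem:conc}, $\|V_m\|$ has bounded fourth moments under both laws. The weak limit of $\Lambda_m$ has mean one, so the second law is contiguous to the first. Thus \eqref{eq:ui} is bounded, and it tends to zero along any events whose probability under $\theta_m^*$ tends to zero. This is uniform integrability, and the expectations converge in norm. Taking $E$ to be the whole space gives the final claim.
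\end{proof}

\section*{Appendix B}

We prove the inverse inequality and the risk bounds. First note what happens if Assumption~\ref{a:thick} fails. Taking $c_0=r_0=1/j$ and passing to a subsequence, we obtain $\theta_j^*\to\theta_\infty$, parameters $\theta_j$, and radii with $0<H(\theta_j,\theta_j^*)\le r_j\le1/j$, such that $u_j=u_{\theta_j,\theta_j^*}\to u$ and
\begin{equation}\label{eq:thin}
|\ip{\sqrt{p_{\theta'}}-\sqrt{p_{\theta_j^*}}}{u_j}|\le r_j/j\qquad\text{whenever }H(\theta',\theta_j^*)\le r_j .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
\emph{Sufficiency.} Suppose Assumption~\ref{a:thick} holds and \eqref{eq:inv} fails. Along some sequence $m\to\infty$, there are $\theta_m$ and $\theta_m^*$ with $\delta_m=H(\theta_m,\theta_m^*)>0$ and
\begin{equation}\label{eq:contra}
\|b_{\theta_m}-b_*\|_1/\delta_m\to0 .
\end{equation}
Pass to a subsequence along which $\theta_m^*\to\theta_\infty$, Lemma~\ref{lem:lim} applies, $u_m=u_{\theta_m,\theta_m^*}\to u$, and $2\sqrt m\,\delta_m\to t\in[0,\infty]$. Note that $\|u\|=1$.

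Suppose $t=\infty$. Then $\epsilon_m=o(\delta_m)$ in Lemma~\ref{lem:conc}, so both $\|b_{\theta_m}-p_{\theta_m}\|_1$ and $\|b_*-p_*\|_1$ are $o(\delta_m)$. But
\[
\frac{\|p_{\theta_m}-p_*\|_1}{\delta_m}\ge\int|u_m|\sqrt{p_*}\to\int|u|\sqrt{p_\infty}>0,
\]
which contradicts \eqref{eq:contra}.

Suppose $t<\infty$. Apply Assumption~\ref{a:thick} with $r=(t+1)/\sqrt m$. For large $m$ it gives $v_m\in M_m$ with $\|v_m\|\le2(t+1)$ and $|\ip{v_m}{u_m}|\ge2c_0$. Any limit point of $v_m$ lies in $M$, so $u\not\perp M$. Lemma~\ref{lem:gauss} gives $\ip u{\E[V\xi_t(W(u))]}>0$. The limit in Lemma~\ref{lem:der} is therefore nonzero, which again contradicts \eqref{eq:contra}.

\emph{Necessity.} Suppose \eqref{eq:thin} holds, and take $m=\lceil j/r_j^2\rceil$. The choice $\theta'=\theta_j$ shows that $H(\theta_j,\theta_j^*)\le r_j/j$, so $t=0$. Every $v\in M_m$ with $\|v\|\le2\sqrt j$ has $|\ip v{u_j}|\le2\sqrt{2/j}$. Hence $u\perp M$ along the subsequence of Lemma~\ref{lem:lim}. By uniqueness, $V$ is a function of the restriction of $W$ to $M$, so it is independent of $W(u)$. The limit in Lemma~\ref{lem:der} is then zero, and \eqref{eq:inv} fails.
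\end{proof}

\begin{lem}\label{lem:var}
Under Assumptions~\ref{a:ent} and~\ref{a:tail}, for $m\ge m_0$, $\theta^*\in\Theta_0$ and $H(\theta,\theta^*)\le m^{-1/2}$, the following hold pointwise in $x$:
\[
\Var_*(\hat p)\le C\,\Gamma\,b_*/m,\qquad (\sqrt{b_\theta}-\sqrt{b_*})^2\le C\,\Gamma\,H^2(\theta,\theta^*).
\]
\end{lem}
\begin{proof}
Put $\gamma=\Gamma/p_+\ge L\ge1$, and fix a small $\eta>0$. Let $a=0$ where $\gamma\ge\eta m$, and $a=p_*$ elsewhere. We claim that
\begin{equation}\label{eq:pt}
m\,\E_\theta(\hat p-a)^2\le C\,\Gamma\,b_\theta .
\end{equation}
Where $\gamma\ge\eta m$, this follows from $\E_\theta\hat p^2\le p_+b_\theta$. Elsewhere $p_+\le e^{\eta m}p_*$, and Lemma~\ref{lem:conc} gives
\[
\E_\theta(\sqrt{\hat p}-\sqrt{p_*})^2\le F_0^2\,\E_\theta H^2(\hat\theta,\theta^*)+p_+P_\theta\{H(\hat\theta,\theta^*)>r_1\}
\le Cp_*\Big(\frac\gamma m+e^{(\eta-c)m}\Big).
\]
For $\eta\le c/2$ this is at most $C'p_*\gamma/m$, with $C'$ independent of $\eta$. If also $\eta\le1/(4C')$, it is at most $p_*/4$, and the triangle inequality gives $b_\theta\ge p_*/4$. Since $(\hat p-p_*)^2\le4p_+(\sqrt{\hat p}-\sqrt{p_*})^2$, the claim follows.

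The first assertion follows from \eqref{eq:pt} at $\theta=\theta^*$. The factorization used for \eqref{eq:ui} gives
\[
(b_\theta-b_*)^2\le2mH^2(\theta,\theta^*)\{\E_\theta(\hat p-a)^2+\E_*(\hat p-a)^2\}\le C\,\Gamma\,H^2(\theta,\theta^*)(b_\theta+b_*),
\]
which proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The objective in \eqref{eq:cal} is continuous in $\theta$ by dominated convergence, since $p_+L$ is integrable. So a measurable minimizer exists, and its objective value is at most $\KL(\bar p\,\|\,b_*)$. Theorem~\ref{thm:inverse}, the triangle inequality and Pinsker's inequality give
\[
c^2H^2(\hat\theta_{\cl},\theta^*)\le\|b_{\hat\theta_{\cl}}-b_*\|_1^2\le8\,\KL(\bar p\,\|\,b_*)\le8\int\frac{(\bar p-b_*)^2}{b_*}.
\]
The density $\bar p$ is an average of $d$ independent copies of $\hat p$, with mean $b_*$. By Lemma~\ref{lem:var}, the right side has expectation at most $C(md)^{-1}\int\Gamma$.
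\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mc}]
The bracketing bound in the proof of Lemma~\ref{lem:conc} gives $|\Theta_N|\le(CN)^{(q+1)/2}$. With $\hat H=H(\hat\theta,\theta^*)$, we have $|\hat p-p_*|\le2\hat HF\sqrt{p_*}+\hat H^2F^2$. In particular $p_+$ is integrable. Minkowski's inequality and Lemma~\ref{lem:conc} give
\[
(\E\|\bar p-b_*\|_1^2)^{1/2}\le d^{-1/2}\int\{\E_*(\hat p-p_*)^2\}^{1/2}\le CN^{-1/2}.
\]
Each $\|\tilde b_\theta-b_\theta\|_1$ has mean at most $n^{-1/2}\int p_+$, and changes by at most $2/n$ when one replicate changes. By the bounded differences inequality and a union bound, their maximum $\Delta$ over $\Theta_N$ has $\E\Delta^2\le C/N$.

Let $\theta'\in\Theta_N$ be nearest to $\theta^*$. Then
\[
\|b_{\tilde\theta}-b_*\|_1\le2\|\bar p-b_*\|_1+2\Delta+\|b_{\theta'}-b_*\|_1 .
\]
The last term is at most $CN^{-1/2}$ by Lemma~\ref{lem:der}. Theorem~\ref{thm:inverse} completes the proof.
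\end{proof}

\section*{Appendix C}

We verify the assumptions for analytic models. We use the following consequence of uniformization and resolution of singularities \citep[Theorem 0.1 and Section 4]{bm}. Let $Z$ be a compact subanalytic set, and let $Q\ge0$ be real analytic near $Z$. Then there are finitely many analytic maps $\pi$, from neighborhoods of cubes $[-1,1]^l$ into $Z$, such that the images of the cubes cover $Z\cap\{Q>0\}$ and each $Q(\pi(y))$ is a monomial $y^{2\kappa}$ times a positive analytic function. The factorization below adapts the standard form of \citet{watanabe} to differences of densities.

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
\emph{Factorization.} Let $Z$ be a compact subanalytic neighborhood of $\{H=0\}$ in $\Theta\times\Theta_0$ that is contained in $\mathcal O\times\mathcal O$. Outside $Z$ we have $H>r_1$ for some $r_1>0$. Since $g\ge p_-$, condition (iii) makes $g^3/p_-^2$ and $g^2/p_-$ integrable. By Cauchy's estimates, $f=p_\theta-p_{\theta^*}$ is an analytic function of $(\theta,\theta^*)$ with values in $L^2(\mu/p_-)$. Apply the result above to $Q=\int|f|^2/p_-$. After subdividing and rescaling the cubes, we may assume that each $\pi$ extends holomorphically to the polydisc of radius $3$, with values in $\mathcal O\times\mathcal O$.

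In one chart, write $f=\sum_\alpha c_\alpha(x)y^\alpha$, where $|c_\alpha|\le2g\,3^{-|\alpha|}$. On the cube, the norm of $f$ is at most $C|y_i|^{\kappa_i}$ for each $i$. Hence its derivatives in $y_i$ of order less than $\kappa_i$ vanish on $\{y_i=0\}$. So $c_\alpha=0$ almost everywhere unless $\alpha\ge\kappa$. It follows that
\[
f=y^\kappa a_y,\qquad |a_y|+|\nabla_ya_y|\le Cg,\qquad \int a_y^2/p_->0\quad\text{on the whole cube}.
\]
With $(\theta,\theta^*)=\pi(y)$ and $h_y=a_y/(\sqrt{p_\theta}+\sqrt{p_{\theta^*}})$, we obtain
\begin{equation}\label{eq:chart}
H(\theta,\theta^*)=|y^\kappa|\,\|h_y\|,\qquad u_{\theta,\theta^*}=\operatorname{sign}(y^\kappa)\,h_y/\|h_y\|\quad(y^\kappa\ne0).
\end{equation}

\emph{Entropy and tails.} Using $|\sqrt s-\sqrt{s'}|\le|s-s'|^{1/2}$, we find
\[
|h_y|\le Cg/\sqrt{p_-},\qquad |h_y-h_{y'}|\le C\,g^{3/2}p_-^{-1}|y-y'|^{1/2}.
\]
Both coefficients lie in $L^2(\mu)$. The function $\|h_y\|$ is continuous and positive, hence bounded below on the cube. So the directions from each chart lie in two H\"older families with square-integrable H\"older coefficients. The directions from outside $Z$ form another such family, by (i) and $H>r_1$. Grids in these finitely many parameter sets give Assumption~\ref{a:ent}. We may take $F_0=Cg/\sqrt{p_-}$, and then (iii) gives Assumption~\ref{a:tail}.

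\emph{Thickness at a point.} Let $\Theta_0=\{\theta^*\}$. We claim that for every unit vector $u\in T$ and all small $r>0$ there is $\theta(r)$ with
\begin{equation}\label{eq:path}
H(\theta(r),\theta^*)=r,\qquad u_{\theta(r),\theta^*}\to u\quad\text{as }r\to0 .
\end{equation}
Take $\theta_j$ with $H(\theta_j,\theta^*)\to0$ and $u_{\theta_j,\theta^*}\to u$. Along a subsequence they lift to one chart, the lifts converge to some $y_0$, and each coordinate with $\kappa_i>0$ has a constant sign $\sigma_i$. By \eqref{eq:chart}, $y_0^\kappa=0$. Define $y(s)$ by replacing each zero coordinate of $y_0$ that has $\kappa_i>0$ by $s\sigma_i$. Along this path, $H$ is continuous, positive for small $s>0$, and zero at $s=0$. The direction tends to $u$ by \eqref{eq:chart}. Taking the smallest $s$ at which $H=r$ proves \eqref{eq:path}.

If Assumption~\ref{a:thick} failed, the vector $u$ in \eqref{eq:thin} would lie in $T$. The choice $\theta'=\theta(r_j)$ would then give $1/j\ge|\ip{u_{\theta(r_j),\theta^*}}{u_j}|\to1$, which is impossible. Theorem~\ref{thm:rate} now gives the risk bound.
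\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spare}]
By Theorems~\ref{thm:rate} and~\ref{thm:analytic}, it suffices to rule out \eqref{eq:thin}. Fix $f\in\mathcal P_1$, and put
\[
w_j=r_j\Big(\int p_+^2/p_-\Big)^{-1/2},\qquad p_j'=(1-w_j)p_{\theta_j^*}+w_jf\in\mathcal P .
\]
The function
\[
\frac{\sqrt{p_j'}-\sqrt{p_{\theta_j^*}}}{w_j}=\frac{f-p_{\theta_j^*}}{\sqrt{p_j'}+\sqrt{p_{\theta_j^*}}}
\]
is bounded in modulus by $p_+/\sqrt{p_-}\in L^2(\mu)$, and converges pointwise to $(f-p_\infty)/(2\sqrt{p_\infty})$. So $p_j'$ is within distance $r_j$ of $p_{\theta_j^*}$, and \eqref{eq:thin} gives $\int(f-p_\infty)u/\sqrt{p_\infty}=0$.

By the convex hull hypothesis, $\int pu/\sqrt{p_\infty}$ is then constant over $p\in\mathcal P$. Subtract its values at $p_{\theta_j}$ and $p_{\theta_j^*}$ and divide by their Hellinger distance:
\[
0=\Big\langle u_j,\ u\,\frac{\sqrt{p_{\theta_j}}+\sqrt{p_{\theta_j^*}}}{\sqrt{p_\infty}}\Big\rangle .
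\]
The second argument is dominated by $2F_0\sqrt{p_+/p_-}\in L^2(\mu)$, so it converges to $2u$ in $L^2(\mu)$. The right side tends to $2$, a contradiction.

For $\mathcal G_K$, take $\mathcal P_1=\mathcal G_1$, and let $\Theta_0$ be the set where the last weight is zero.
\end{proof}

\section*{Appendix D}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By \eqref{eq:path}, $M_m\to T$. Lemma~\ref{lem:lim} then gives $V_m\Rightarrow V$ along the full sequence. With $N$ in place of $m$, this is the claim about the global MLE.

\emph{Step 1: the noise.} Let $\zeta_N=2\sqrt N(\sqrt{\bar p}-\sqrt{b_*})$. We show that $\zeta_N\Rightarrow\zeta$ in $L^2(L\mu)$. Let $V_{m,k}$ be the copy of $V_m$ on machine $k$, and put $D_k=V_{m,k}+V_{m,k}^2/(4\sqrt{mp_*})$. Then
\[
\zeta_N=\frac{2\sqrt{p_*}}{\sqrt{\bar p}+\sqrt{b_*}}\cdot\frac1{\sqrt d}\sum_{k=1}^d(D_k-\E D_k).
\]
Consider the set $E_R=\{x:L\le R,\ F\le R\sqrt{p_*}\}$. On it, $|\sqrt{\hat p/p_*}-1|\le RH(\hat\theta,\theta^*)$, so the first factor tends to one uniformly, in probability. Also $\|(D_k-V_{m,k})1_{E_R}\|\le R\|V_{m,k}\|^2/(4\sqrt m)$, which tends to zero in mean square.

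Since $V_m\Rightarrow V$ with bounded fourth moments, we can couple them so that $\E\|V_m-V\|^2\to0$. By independence, replacing the $D_k$ by copies of $V$ changes the centered, normalized sum on $E_R$ by $o(1)$ in mean square, uniformly in $d$. The Hilbert space central limit theorem gives $\zeta_N1_{E_R}\Rightarrow\zeta1_{E_R}$. Outside $E_R$, Lemma~\ref{lem:var} gives
\[
\E\int_{E_R^c}L\zeta_N^2\le4N\int_{E_R^c}L\,\frac{\Var(\bar p)}{b_*}\le C\int_{E_R^c}L\Gamma .
\]
This tends to zero as $R\to\infty$, uniformly in $m$ and $d$, which proves the claim.

\emph{Step 2: the signal.} Suppose $2\sqrt N(\sqrt{p_{\theta_N}}-\sqrt{p_*})\to v\in T$. We show that
\[
s_N:=2\sqrt N(\sqrt{b_{\theta_N}}-\sqrt{b_*})\to Av\qquad\text{in }L^2(L\mu).
\]
Since $d\to\infty$, we have $\sqrt m\,H(\theta_N,\theta^*)\to0$. Lemma~\ref{lem:var} gives $s_N^2\le CNH^2(\theta_N,\theta^*)\Gamma$, which settles the case $v=0$. If $v\ne0$, Lemma~\ref{lem:der} with $t=0$ gives $\sqrt N(b_{\theta_N}-b_*)\to\sqrt{p_*}\,Av$ in $L^1(\mu)$. Both $b_{\theta_N}$ and $b_*$ tend to $p_*$ in $L^1(\mu)$, so $s_N\to Av$ in $p_*\mu$-measure. Dominated convergence finishes this step.

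\emph{Step 3: the minimizer.} Let $\omega(r)=(r\log r-r+1)/(\sqrt r-1)^2$, extended continuously by $\omega(1)=2$. It satisfies $0\le\omega(r)\le C(1+\log_+r)$, so $\omega(\bar p/b_\theta)\le CL$. Moreover,
\begin{equation}\label{eq:quad}
2N\,\KL(\bar p\,\|\,b_{\theta_N})=\tfrac12\int\omega(\bar p/b_{\theta_N})\,(\zeta_N-s_N)^2 .
\end{equation}
The rescaled estimator $\hat v_N=2\sqrt N(\sqrt{p_{\hat\theta_{\cl}}}-\sqrt{p_*})$ lies in $\mathcal C$ and is bounded in probability by Theorem~\ref{thm:analytic}, so it is tight. Take a subsequence and an almost sure representation with $(\zeta_N,\hat v_N)\to(\zeta,\hat v)$, where $\hat v\in T$.

For every sequence as in Step 2, $\bar p/b_{\theta_N}\to1$ in $p_*\mu$-measure, and \eqref{eq:quad} tends to $\|\zeta-Av\|^2$. This applies to $\hat\theta_{\cl}$ itself. By \eqref{eq:path}, it also applies to a sequence approaching any given $v\in T$. Hence $\hat v$ minimizes $\|\zeta-Av\|$ over $T$.

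\emph{Step 4: uniqueness.} The operator $A$ is bounded, since $\E\|V\|^2<\infty$. For distinct $v,v'\in T$, the vector $v-v'$ is not orthogonal to $T$, so Lemma~\ref{lem:gauss} gives $\ip{v-v'}{A(v-v')}>0$. Thus $y=A(v-v')$ is a nonzero element of the closed span of $T$. The same lemma gives $\Var\ip\zeta y=\Var\ip Vy>0$. The result of Kim and Pollard applies to $v\mapsto\ip\zeta{Av}-\|Av\|^2/2$. So the minimizer is unique, and the full sequence converges.

If $T$ is linear, it is finite-dimensional because its bounded subsets are relatively compact. Then $V$ is standard normal on $T$ and $W(v)=\ip Vv$ for $v\in T$. Hence $A$ is the identity on $T$, and the minimizer is $\zeta$.
\end{proof}

\section*{Appendix E}

We prove the lower bounds.

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Write $\ip\cdot\cdot_*$ and $\|\cdot\|_*$ for the inner product and norm of $L^2(p_*\mu)$. Let $\varphi_\vartheta$ be the Gaussian density with mean $\vartheta$, and put
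\[
a_\vartheta=\varphi_\vartheta/p_*-1,\qquad \bar y=\sqrt m\,(\bar p/p_*-1),\qquad y_m=\E\bar y .
\]
Here $\mathcal O$ can be taken to contain $\Theta$, so Appendix C gives $F\le Ce^{C|x|}\sqrt\varphi$. Consequently $\|p_\theta/p_*-1\|_*\le CH(\theta,\theta^*)$. By Lemma~\ref{lem:conc}, $\E\|\bar y\|_*^2\le C$ for all $m$ and $d$.

Suppose that $m\,\E H^2(\hat\theta_{\KL},\theta^*)\to0$ along some sequence of pairs $(m,d)$ with $m\to\infty$. Pass to a subsequence along which Lemma~\ref{lem:lim} applies and $y_m$ converges weakly to some $y$.

\emph{The limiting bias is nonzero.} Let $\vartheta_1,\dots,\vartheta_k$ be the true means. Gaussian convolution is a bijection on polynomials of bounded degree, so some polynomial $\psi$ satisfies $\int\psi\varphi_\vartheta=\prod_i|\vartheta-\vartheta_i|^2$. Then $\int\psi p_*=0$ and $\int\psi p_\theta\ge0$ for all $\theta$. Therefore
\[
0\le\sqrt m\int\psi(\hat p-p_*)=\ip{\psi\sqrt{p_*}}{V_m}+O(\|V_m\|^2/\sqrt m).
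\]
The mixture $(1-m^{-1/2})p_*+m^{-1/2}\varphi_\vartheta$ lies in $\mathcal G_K$, so $a_\vartheta\sqrt{p_*}\in M$. Its inner product with $\psi\sqrt{p_*}$ is positive when $\vartheta$ is not a true mean. By Lemma~\ref{lem:gauss}, the nonnegative variable $\ip{\psi\sqrt{p_*}}V$ is not constant. Its mean, which equals $\ip\psi y_*$, is thus positive, and $y\ne0$.

\emph{One component detects the bias.} With $\hat\nu$ the fitted mixing measure,
\[
0<\|y\|_*^2=\lim\ip y{y_m}_*=\lim\sqrt m\;\E\int\ip y{a_\vartheta}_*\,d\hat\nu(\vartheta).
\]
So some $\vartheta$ has $\ip y{a_\vartheta}_*>0$. For large $m$, the variable $S=\ip{\bar y}{a_\vartheta}_*$ has mean bounded below by a positive constant, and bounded second moment. By the Paley--Zygmund and Markov inequalities, there are constants $c_1,C_1>0$ such that the event $\{S\ge c_1,\ \|\bar y\|_*\le C_1\}$ has probability at least $c_1$.

\emph{KL-averaging follows the bias.} The estimator $\hat\theta_{\KL}$ maximizes $\Phi(\theta)=\int\bar p\log(p_\theta/p_*)$. Evaluate $\Phi$ at $(1-w)p_*+w\varphi_\vartheta$ with $w=\eta/\sqrt m$, using $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. On the event above, a small constant $\eta$ gives
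\[
\Phi(\hat\theta_{\KL})\ge\frac1m\Big(\eta c_1-\eta^2\int p_+a_\vartheta^2\Big)\ge\frac{c_2}m .
\]
On the other hand, $\log z\le2(\sqrt z-1)$ gives, for every $\theta$,
\[
\Phi(\theta)\le2\int(\bar p-p_*)\big(\sqrt{p_\theta/p_*}-1\big)-H^2(\theta,\theta^*)\le\frac{2C_1H(\theta,\theta^*)}{\sqrt m}.
\]
Hence $H(\hat\theta_{\KL},\theta^*)\ge c_2/(2C_1\sqrt m)$ with probability at least $c_1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both parts use Le Cam's two-point bound: if the laws of the transmitted fits under $\theta$ and $\theta'$ are within total variation $1/2$, every aggregator has risk at least $H^2(\theta,\theta')/16$ at one of the two.

(a) Let $x\in\{-1,1\}^3$ have independent coordinates with mean vector $\theta$ in
\[
\Theta=\big([-\tfrac12,\tfrac12]^2\times\{0\}\big)\cup\{(a,0,z):0\le a\le\tfrac12,\ 0\le z\le a^8\}.
\]
This is a square with a thin fin attached. The bound for the global MLE follows from Theorem~\ref{thm:analytic} and Lemma~\ref{lem:conc}.

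Let $\bar x$ be a local sample mean, and consider the event
\[
E=\{|\bar x_1|\le m^{-1/4}/3,\ |\bar x_2|\le1/2\}.
\]
On $E$, the best point of the square is $(\bar x_1,\bar x_2,0)$. Relative to it, a fin point $(a,0,z)$ gains at most $\log(1+z)\le a^8$ per observation in the third coordinate. By Pinsker's inequality it loses at least $\{(\bar x_1-a)^2+\bar x_2^2\}/2$ in the first two. So it can be a maximizer only if
\[
(\bar x_1-a)^2+\bar x_2^2\le2a^8 .
\]
This forces $|\bar x_1-a|\le a/2$, hence $a\le2\bar x_1$ and $\bar x_2^2\le512\,\bar x_1^8<m^{-2}$. For odd $m$ we have $|\bar x_2|\ge1/m$, so this is impossible. Thus the MLE equals $(\bar x_1,\bar x_2,0)$ on $E$.

Take $a_0=m^{-1/4}/6$ and compare $(a_0,0,0)$ with $(a_0,0,a_0^8)$. Their squared Hellinger distance is at least $cm^{-4}$. The pair $(\bar x_1,\bar x_2)$ has the same law under both, and Hoeffding's inequality gives $P(E^c)\le4e^{-\sqrt m/72}$. The laws of the $d$ fits are therefore within total variation $4de^{-\sqrt m/72}\le1/2$.

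(b) Let $a=m^{-1/4}$. Compare $P_0=\mathcal N(0,1)$ with $P_1=\frac12\mathcal N(a,1)+\frac12\mathcal N(-a,1)$. Their second moments differ by $a^2$ and their fourth moments are bounded, so $H^2\ge ca^4=c/m$.

The $m$-sample likelihood ratio has second moment $\cosh(a^2)^m\le e^{1/2}$ under $P_0$. Hence order one is selected with probability tending to one under $P_1$ as well. In that case the transmitted fit is a function of $\bar x$. Under $P_1$, $\sqrt m\,\bar x$ is a standard normal variable plus an independent centered variable of variance $a^2$. Its law is therefore within total variation $a$ of its law under $P_0$.

So the two laws of a single transmitted fit are within total variation $\tau_m$, for some positive sequence $\tau_m\to0$. Take $d_m=\lfloor1/(2\tau_m)\rfloor$.
\end{proof}

\end{document}
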